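# The Price of Smoothness for Convolutional Residual Networks: Sharp Size Bounds on Manifolds under a Lipschitz Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can approximate functions on a $d$-dimensional manifold in $\mathbb R^D$ with a size that depends only additively on $D$. Robustness asks for more: the Lipschitz constant of the network on $\mathbb R^D$ should match that of the target. We determine the cost of this constraint. Over manifolds with bounded reach and volume, and targets with any number $\alpha\ge2$ of bounded derivatives, convolutional residual networks (ConvResNets) of polylogarithmic depth need $\varepsilon^{-d/2}+D\varepsilon^{-d/3}$ parameters to reach error $\varepsilon$, and this many suffice, up to logarithmic factors. Thus derivatives beyond the second do not help, and the ambient dimension multiplies a power of $1/\varepsilon$. The lower bound holds for targets that a network with two parameters fits exactly, with a Lipschitz constant at most $3/2$ times the best possible. On these tasks, overparameterization is needed for smoothness alone.

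## 1 Introduction

Large networks tend to be more robust than small ones of similar accuracy (Madry et al., 2018). A common explanation is that extra parameters allow a smaller Lipschitz constant, and hence a larger certified radius around each input.

Liu et al. (2022) support this explanation through approximation theory. On a cube, they construct ConvResNets whose values and gradients converge to those of a Sobolev target. On a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, they obtain a rate governed by $d$, with a constant governed by the reach and volume. Two questions remain. Their results are upper bounds, so they do not show that smoothness requires a larger network. Their manifold theorem also controls only derivatives along $\mathcal M$, while an adversary can move in all $D$ directions.

In this paper, we ask how far that theorem can be improved if the network must be as smooth in $\mathbb R^D$ as the target permits.

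**Theorem 1 (informal).** *Consider $d$-dimensional manifolds $\mathcal M\subset\mathbb R^D$ with reach bounded below and volume bounded above, and targets in the unit ball of $W^{\alpha,\infty}(\mathcal M)$, $\alpha\ge2$. Require error at most $\varepsilon$ on $\mathcal M$, and a Lipschitz constant on $\mathbb R^D$ at most $1+\delta$ times that of the target. Then, up to logarithmic factors:*

- *(Lower bound) For some such task, the number of nonzero parameters times the depth of any successful ConvResNet is at least*
$$(\varepsilon+\delta)^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}.$$
- *(Upper bound) For every such task, there is a successful ConvResNet of polylogarithmic depth whose number of nonzero parameters is at most*
$$\varepsilon^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}.$$

For $\delta=0$, both bounds equal $\varepsilon^{-d/2}+D\varepsilon^{-d/3}$, whatever $\alpha$ is. For $\alpha=2$, the upper bound is sharp for all small $\delta$. It describes how the dependence on $D$ passes from additive to multiplicative as the slack shrinks.

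The exponent $d/3$ comes from short chords. A piece of $\mathcal M$ of diameter $\ell$ can tilt by an angle $\ell$ in any of about $D$ directions. The tilt changes the length of a chord by about $\ell^3$. A network with no Lipschitz constant to spare must therefore store the direction of each tilt once $\ell^3\gg\varepsilon$.

**Related work.** Without a Lipschitz constraint, Chen et al. (2019) approximate Hölder functions on a manifold with $\varepsilon^{-d/\alpha}+D$ parameters, up to logarithms. See also Schmidt-Hieber (2019) and, for width–depth rates, Nagler and Langer (2026). Zhou and Shi (2025, 2026) treat derivatives along the manifold.

Approximants with controlled Lipschitz constants on a cube are constructed by Hong and Kratsios (2024) and Shi et al. (2026). Petersen and Zech (2024, Chapter 9) realize optimal Lipschitz interpolation for the $\ell_1$ norm, with size proportional to $D$ times the number of points. On a manifold, such a formula uses $D\varepsilon^{-d}$ parameters.

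Among lower bounds, Bubeck and Sellke (2021) prove that small models which fit noisy isoperimetric data have large Lipschitz constants. Our tasks are noiseless and low-dimensional, and our bound concerns the last constant factor in the Lipschitz constant. Li et al. (2022) show that robust classification can require exponentially large networks even for linearly separable data. Their example is the closest antecedent of our second family of tasks. We know of no earlier lower bound with the term $D\varepsilon^{-d/3}$, and no earlier matching construction.

Several ingredients are borrowed. The small accurate network in our examples uses a non-robust feature in the sense of Ilyas et al. (2019). Writing a tensor as a difference of induced metrics goes back to pseudo-Riemannian embedding theory (Greene, 1970). The upper bound starts from the formula of McShane (1934), uses multiscale tangent spaces as in Allard et al. (2012), and balances two resolutions as in sparse grids (Bungartz and Griebel, 2004).

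**Notations.** We write $|\cdot|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $s_+=\max(s,0)$. The constants $c,C>0$ may change between lines. They never depend on $D$, $\varepsilon$, $\delta$ or the particular task.

## 2 Preliminary

### 2.1 Sobolev Functions on Manifolds

**Assumption 1.** $\mathcal M\subset[-B,B]^D$ is a smooth compact $d$-dimensional submanifold without boundary, with reach at least $\tau$ and volume at most $V$. Here $B\ge1$.

**Assumption 2.** The target $f:\mathcal M\to\mathbb R$ satisfies $\|f\|_{W^{\alpha,\infty}(\mathcal M)}:=\max_{k\le\alpha}\|\nabla^kf\|_\infty\le1$, where $\alpha\ge2$ is an integer and $\nabla$ is the covariant derivative.

We call such a pair $(\mathcal M,f)$ a *task*. Liu et al. (2022) define the Sobolev norm through a fixed atlas. Our hard manifolds are flat tori, whose standard atlas gives the norm above up to constants. An atlas that depends on the embedding can give a different unit ball, and we make no claim about that case.

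Lipschitz constants always refer to Euclidean distance:
$$\|f\|_{\rm Lip}=\sup_{x\ne y\in\mathcal M}\frac{|f(x)-f(y)|}{|x-y|}.$$
By McShane's theorem, this is the least Lipschitz constant of an extension of $f$ to $\mathbb R^D$.

**Definition 1.** A function $F:\mathbb R^D\to\mathbb R$ is an *$(\varepsilon,\delta)$-solution* of $(\mathcal M,f)$ if
$$\sup_{\mathcal M}|F-f|\le\varepsilon\qquad\text{and}\qquad\|F\|_{{\rm Lip}(\mathbb R^D)}\le(1+\delta)\|f\|_{\rm Lip}.$$

### 2.2 Convolutional Residual Networks

We use the architecture of Liu et al. (2022). The input is placed in the first column of a matrix $Z$ with $D$ rows, and the other columns (channels) are zero. A convolutional layer maps $Z$ to ${\rm ReLU}(\mathcal W*Z+\mathcal B)$, where $\mathcal B$ is a bias matrix and
$$(\mathcal W*Z)_{i,j}=\sum_{k,l}\mathcal W_{j,k,l}Z_{i+k-1,l},$$
with rows beyond $D$ read as zero. A residual block adds to its input the output of a stack of such layers. The network outputs an affine function of the entries of the last matrix.

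Let $\mathcal C(M,L,J,K,\kappa;S)$ be the class with $M$ blocks, at most $L$ layers per block, at most $J$ channels, and filter size at most $K\le D$. At most $S$ parameters are nonzero, and all are bounded by $\kappa\ge1$ in absolute value. We call $\Lambda=ML$ the depth.

## 3 Lower Bound on Manifold

Our first result does not refer to any architecture. Put
$$\mathsf n(\varepsilon,\delta)=(\varepsilon+\delta)^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}.$$

**Theorem 2.** *For each $d\ge1$ there are $\tau_0,V_0,B_0,D_0$ with the following property. Let $\alpha\ge2$, $D\ge D_0$, and $\varepsilon,\delta\ge0$ with $0<\varepsilon+\delta\le\varepsilon_0(d,\alpha)$. There is a family of at least $\exp(c\,\mathsf n(\varepsilon,\delta))$ tasks, with $(\tau,V,B)=(\tau_0,V_0,B_0)$, such that:*

1. *Each manifold is a flat torus, and each target is the restriction of the same linear function $c_\alpha(x_1+x_2)$. This function is a $(0,1/2)$-solution of every task in the family.*
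2. *If $F$ and $F'$ are $(\varepsilon,\delta)$-solutions of two different tasks in the family, then $|F-F'|\ge c(\varepsilon+\delta)^{3/2}$ at some point of $[-B_0,B_0]^D$.*

*The constants $c,c_\alpha$ depend only on $d$ and $\alpha$.*

In particular, any model that solves all these tasks needs $c\,\mathsf n(\varepsilon,\delta)$ bits to describe. For networks with real weights we obtain the following.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\mathcal C(M,L,J,K,\kappa;S)$ contains an $(\varepsilon,\delta)$-solution of every task in the family. Then*
$$S\Lambda\log\frac{2DJ\kappa\Lambda}{\varepsilon+\delta}\ \ge\ c\,\mathsf n(\varepsilon,\delta).$$

**Large networks are necessary for smoothness.** The linear function in Theorem 2 is a ConvResNet with two nonzero parameters. Fitting the data is therefore free, and the whole cost comes from the constraint. Taking $\varepsilon=0$, a network that fits exactly must, on some task, exceed the optimal Lipschitz constant by a relative amount $(D/S\Lambda)^{2/d}$, up to logarithms, whenever this amount is small.

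**Comparison with the Euclidean theory.** The architectures of Liu et al. (2022) have $O(\widetilde M)$ blocks and, for fixed $D$, $O(\widetilde J)$ channels, $O(\log\widetilde M\widetilde J)$ layers per block and polynomially bounded weights. Corollary 1 then gives
$$\varepsilon+\delta\ \ge\ c_D\,(\widetilde M\widetilde J)^{-4/d}\,\log^{-6/d}(\widetilde M\widetilde J).$$
On the cube, their bounds for the value and gradient errors are both of order $(\widetilde M\widetilde J)^{-(\alpha-1)/D}$. The natural manifold analogue is $\varepsilon+\delta\lesssim(\widetilde M\widetilde J)^{-(\alpha-1)/d}$, with a constant controlled by reach and volume. It is false for every $\alpha>5$.

**Smoother embeddings.** The hard manifolds depend on $\varepsilon$ and $\delta$, as is usual in worst-case bounds. Requiring $m\ge2$ uniformly bounded derivatives of the embedding does not remove the effect. For $\delta=0$, our construction then yields $\varepsilon^{-d/m}+D\varepsilon^{-d/(2m-1)}$ in place of $\mathsf n$; see Step 5 of Appendix A.

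## 4 Approximation on Manifold

**Theorem 3.** *Let $0<\varepsilon<1/2$, $0\le\delta\le1$, $D\ge2$ and $\lambda=\log(D/\varepsilon)$. Choose*
$$L=\lceil C\lambda^C\rceil,\qquad\kappa=C(D/\varepsilon)^C,\qquad J=S=\Big\lceil C\lambda^C\big(\varepsilon^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}\big)\Big\rceil,$$
*where $C$ depends only on $d,\tau,V,B$. Then $\mathcal C(1,L,J,D,\kappa;S)$ contains an $(\varepsilon,\delta)$-solution of every task. Filter size $2$ also suffices, with $O(D)$ further layers.*

Storing $\mathcal M$ to accuracy $\varepsilon$ can take $D\varepsilon^{-d/2}$ numbers. The network of Theorem 3 is smaller than this, so it attains the optimal Lipschitz constant without storing the manifold to that accuracy.

**Corollary 2.** *Let $\tau\le\tau_0$, $V\ge V_0$, $B\ge B_0$, $D\ge D_0$, $\varepsilon>0$ and $\varepsilon+\delta\le\varepsilon_0$. Consider ConvResNets with depth polylogarithmic, and width and weights polynomial, in $D/\varepsilon$. Up to powers of $\log(D/\varepsilon)$, the least number of nonzero parameters that suffices for all tasks is*

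- *$\varepsilon^{-d/2}+D\varepsilon^{-d/3}$, if $\delta\le\varepsilon$ and $\alpha\ge2$;*
- *$\varepsilon^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}$, if $\alpha=2$.*

## 5 Proof Sketch

Complete proofs are in Appendices A–C.

### 5.1 Proof Sketch of Theorem 2

**Step 1: Tilt the cells.** We divide a flat patch into cells of size $\ell$ and tilt each toward its own unit vector $v_j$. On cell $j$, the target is linear with gradient $(1,\ell v_j)$.

**Step 2: Cross two tasks.** Two different tilts of one cell give a pair of points, one on each manifold, that violates the Lipschitz constraint by about $\ell^3$. No function can solve both tasks. This gives the term containing $D$. A second family moves two opposite sheets together by $\pm\ell^2$ and gives the other term.

**Step 3: Restore the metric.** We append small oscillating coordinates that make the induced metric exactly flat. The target then has bounded derivatives of every order, while the relevant chords barely change.

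### 5.2 Proof Sketch of Theorem 3

**Step 1: Start from McShane's formula.** The formula $\min_x\{f(x)+\|f\|_{\rm Lip}|z-x|\}$ can be evaluated over $\varepsilon^{-d/2}$ tangent discs. We cannot afford $D$ parameters for each disc.

**Step 2: Replace the distance.** For each chord length we use nested subspaces spanned by tangent planes, down to scale $\varepsilon^{1/3}$. At level $i$, the dimension is $O(2^{id})$, but a unit chord has a component of size only $O(4^{-i})$. We may therefore locate the discs to accuracy $4^i\varepsilon$ at that level, so that about $2^{id}$ discs share one description. These two factors cancel in the parameter count.

**Step 3: Network implementation.** We realize the resulting function with an arbitrarily small excess in its Lipschitz constant, and rescale.

## 6 Conclusion

On manifolds controlled by reach and volume, matching the Lipschitz constant of the target costs $\varepsilon^{-d/2}+D\varepsilon^{-d/3}$ parameters at polylogarithmic depth, even for targets that are trivial to fit. Three questions remain open. We do not know the exact size for $\alpha\ge3$ and $\delta\gg\varepsilon$. We do not know whether much deeper networks can trade depth for parameters as far as Corollary 1 allows. Finally, our lower bound depends logarithmically on the weight bound, and we do not know whether this dependence can be removed.

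# Appendix

## A Proof of Theorem 2

We omit the normalizing factor $c_\alpha$ until Step 4. We write $e$ for the Euclidean metric, and products of differentials are symmetric.

**Step 1: A flat torus and its cells.** Fix a smooth embedded closed curve $\gamma=(\gamma_1,\gamma_2):\mathbb R/T\mathbb Z\to\mathbb R^2$ of unit speed, shaped like a stadium:
$$\gamma(t)=(t,0),\qquad\gamma(T/2+t)=(-t,1)\qquad\text{for }|t|\le1,$$
and $|\gamma_1|>1$ elsewhere. On $\mathbb T=(\mathbb R/T\mathbb Z)^d$, the map $\Gamma(y)=(\gamma(y_1),\dots,\gamma(y_d))\in\mathbb R^{2d}$ is an isometric embedding.

Let $\ell=T/(28n)$ with $n$ a large integer, and let $0<\theta\le\ell$. Tile $\mathbb T$ by cubic cells of side $14\ell$ centered on $14\ell\mathbb Z^d$. Let $y^1,\dots,y^N$ be the centers in $[-1/2,1/2]^d$, so that $N\ge c\ell^{-d}$. Fix a smooth radial function $0\le\chi\le1$ that equals $1$ on $B_1$ and is supported in $B_2$. Put $\psi(\xi)=\xi_1\chi(\xi)$, so that $|\psi|\le2$.

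The following lemma is proved in Appendix C.

**Lemma 1.** *Let $\Sigma$ be a smooth symmetric 2-tensor on $\mathbb R^d$ supported in $B_2$. There are $C_\Sigma>0$ and smooth $14\mathbb Z^d$-periodic maps $Z^0,Z^1$ into a Euclidean space such that $|Z^t|\le1/4$, the two maps agree outside $B_3+14\mathbb Z^d$, and*
$$(Z^t)^*e=C_\Sigma e+t\Sigma\quad\text{on }[-7,7]^d,\qquad t=0,1.$$

Given a set of *active* cells, define $Z_\Sigma(y)=Z^1(y/\ell)$ on the active cells and $Z_\Sigma(y)=Z^0(y/\ell)$ on the others. This map is smooth on $\mathbb T$. The map $\ell Z_\Sigma$ induces the metric $C_\Sigma e$, plus a copy of $\Sigma$ on each active cell. On a cell centered at $y^c$, all such tensors are evaluated at $\xi=(y-y^c)/\ell$, with $d\xi_i$ read as $dy_i$.

**Step 2: The family of tilted cells.** The active cells are those centered at the $y^j$. Put $\psi_j(y)=\psi((y-y^j)/\ell)$ and $\Psi=\sum_j\psi_j$. For unit vectors $\omega=(v_1,\dots,v_N)$ in $\mathbb R^{D'}$, define
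$$u_\omega=\Big(\Gamma-\ell\theta^2\Psi\,\mathbf e_1,\ \ \ell\theta^2\Psi,\ \ \ell\theta\sum_j\psi_jv_j,\ \ \ell\theta Z_\Sigma,\ \ \ell\theta^2Z_{\Sigma'}\Big),$$
where $\Sigma=2\,d\xi_1d\psi-d\psi^2$ and $\Sigma'=-2\,d\psi^2$. The number of coordinates outside the third block depends only on $d$. We choose $D'$ so that the total is $D$, and $D_0$ so that $D'\ge D/2$.

On an active cell, the first three blocks induce the metric
$$e-2\theta^2dy_1d\psi+(\theta^2+2\theta^4)\,d\psi^2.$$
On the other cells they induce $e$. Hence, on all of $\mathbb T$,
$$u_\omega^*e=(1+C_\Sigma\theta^2+C_{\Sigma'}\theta^4)\,e.\tag{1}$$

Denote the first coordinate by $x_1$, the second block by $x_0$, and the third block by $x_*$. The target is $f=x_1+x_0$, so that $f(u_\omega(y))=\gamma_1(y_1)$. We claim that
$$\|f\|_{\rm Lip}\le1+\theta^2/2.\tag{2}$$

Take two points of $\mathbb T$, and let $\Delta x$ be the difference of their images. Suppose first that together they meet the support of at most one bump $\psi_j$. Then $f=x_1+\theta\langle v_j,x_*\rangle$ at both images, and the difference quotient is at most $\sqrt{1+\theta^2}$. Otherwise they lie in the supports of two different bumps. Then $|\Delta x|\ge10\ell-4\ell\theta^2\ge8\ell$ and $|\Delta x_0|\le4\ell\theta^2$, so $|\Delta f|\le(1+\theta^2/2)|\Delta x|$. This proves (2).

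By the Gilbert–Varshamov bound, there are at least $\exp(D'/8)$ unit vectors in $\{\pm1/\sqrt{D'}\}^{D'}$ at mutual distance at least $1$. Let each $v_j$ range over this set. We obtain at least $\exp(cD\ell^{-d})$ tasks.

Let $\omega\ne\omega'$, and choose $j$ with $v_j\ne v'_j$. Then $|v_j+v'_j|^2\le3$. Consider
$$p=u_\omega(y^j+\ell\mathbf e_1),\qquad p'=u_{\omega'}(y^j-\ell\mathbf e_1).$$
We have $f(p)-f(p')=2\ell$, while
$$|p-p'|^2\le4\ell^2(1-\theta^2)^2+4\ell^2\theta^4+3\ell^2\theta^2+\tfrac14\ell^2(\theta^2+\theta^4)\le4\ell^2\big(1-\tfrac{19}{16}\theta^2+3\theta^4\big).$$
For small $\theta$, this gives $(1+\theta^2/2)|p-p'|\le2\ell(1-\theta^2/12)$.

Let $F$ and $F'$ be $(\varepsilon,\delta)$-solutions for $\omega$ and $\omega'$. By (2),
$$F(p')-F'(p')\ge2\ell-2\varepsilon-2\ell(1+\delta)(1-\theta^2/12)\ge\ell\theta^2/12,\tag{3}$$
provided that $\varepsilon\le\ell\theta^2/48$ and $\delta\le\theta^2/48$.

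**Step 3: The family of moving sheets.** Put $a=\min(1,\|\nabla\chi\|_\infty^{-2})$ and $H(y)=(\gamma_1(y_1),\dots,\gamma_1(y_d))$. For $\omega\in\{\pm1\}^N$, define
$$w(s)=a\ell\theta\sum_j\omega_j\,\chi\Big(\frac{s-y^j}{\ell}\Big),\qquad u_\omega=\big(\Gamma+(w\circ H)\,\mathbf e_2,\ \ -w\circ H,\ \ \ell\theta Z_{\Sigma''}\big),$$
padded with zeros. Here $\mathbf e_2$ is the direction of the coordinate $\gamma_2(y_1)$, and $\Sigma''=-2a^2d\chi^2$. The active cells are those that $H$ maps onto a cell centered at some $y^j$.

On an active cell, $H$ is an isometry and $\gamma_2(y_1)$ is constant. Since $\chi$ is radial, the first two blocks induce $e+2a^2\theta^2d\chi^2$ there. Therefore
$$u_\omega^*e=(1+C_{\Sigma''}\theta^2)\,e.\tag{4}$$

The target is $f=x_2+x_0$, where $x_0$ is again the second block. Thus $f(u_\omega(y))=\gamma_2(y_1)$. On the manifold, $f$ also equals $x_2-w(x_1,x_3,\dots,x_{2d-1})$. Hence
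$$\|f\|_{\rm Lip}\le\big(1+a^2\theta^2\|\nabla\chi\|_\infty^2\big)^{1/2}\le1+a\ell\theta/2.$$

Let $\omega\ne\omega'$. After exchanging them if necessary, there is $j$ with $\omega_j=-1$ and $\omega'_j=1$. Take
$$p=u_\omega(T/2-y^j_1,\,y^j_2,\dots,y^j_d),\qquad p'=u_{\omega'}(y^j).$$
Then $f(p)-f(p')=1$ and $|p-p'|^2\le(1-2a\ell\theta)^2+5\ell^2\theta^2$. For small $\ell$, this gives $(1+a\ell\theta/2)|p-p'|\le1-a\ell\theta$. Solutions $F,F'$ of the two tasks therefore satisfy
$$F(p')-F'(p')\ge a\ell\theta-2\varepsilon-\delta\ge a\ell\theta/2,\tag{5}$$
provided that $\varepsilon+\delta\le a\ell\theta/4$. This family has $2^N$ tasks.

**Step 4: Verification of the assumptions.** In both families, $u_\omega-(\Gamma,0)$ has size $O(\ell\theta)$, first derivatives $O(\theta)$, and second derivatives $O(\theta/\ell)=O(1)$. These bounds hold in the Euclidean norm and do not depend on $D$. For small $\ell$ it follows that
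$$|u_\omega(y)-u_\omega(y')|\ge c\,d_{\mathbb T}(y,y').$$
Moreover, $u_\omega(y')-u_\omega(y)$ lies within $C\,d_{\mathbb T}(y,y')^2$ of the tangent space at $u_\omega(y)$. So $u_\omega$ is an embedding. Federer (1959, Theorem 4.18) shows that
$${\rm reach}(\mathcal M)=\inf_{x\ne x'}\frac{|x'-x|^2}{2\,{\rm dist}(x'-x,T_x\mathcal M)},$$
so the reach is at least some $\tau_0(d)$. The range is bounded, and (1) and (4) bound the volume.

By (1) and (4), the metric is a constant multiple of $e$, with constant in $[1,2]$. The target is $\gamma_1(y_1)$ or $\gamma_2(y_1)$. Multiplying it by a fixed $c_\alpha>0$ therefore gives Assumption 2.

Before this normalization, the linear target has Lipschitz constant $\sqrt2$ on $\mathbb R^D$. On $\Gamma(\mathbb T)$, both $\gamma_1(y_1)$ and $\gamma_2(y_1)$ have difference quotient $1$ along a chord of length $1$. Thus $\|f\|_{\rm Lip}\ge0.95$ for small $\ell$. Since $\sqrt2<1.5\cdot0.95$, the first assertion of the theorem follows after reordering the coordinates.

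**Step 5: Choice of scale.** Take $\theta=\ell$, and replace $\varepsilon$ by $\varepsilon/c_\alpha$ in the conditions above. We can satisfy the conditions for (3) with $\ell^2\asymp\varepsilon^{2/3}+\delta$, and those for (5) with $\ell^2\asymp\varepsilon+\delta$. In both cases the separation is at least $c(\varepsilon+\delta)^{3/2}$. The larger of the two families has at least $\exp(c\,\mathsf n(\varepsilon,\delta))$ members. ∎

If we take $\theta=\ell^{m-1}$ instead, the derivatives of $u_\omega$ are bounded up to order $m$. For $\delta=0$, the conditions for (3) and (5) become $\varepsilon\le c\ell^{2m-1}$ and $\varepsilon\le c\ell^m$. This proves the statement on smoother embeddings in Section 3.

**Proof of Corollary 1.** Pad all layers with zeros to $J$ channels and filter size $D$. There are at most $2^\Lambda$ choices of block lengths and at most $4\Lambda DJ^2$ parameter positions.

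Put $A=4DJ\kappa$, and regard the output map as one more layer. Include the stored input of the current block in the state. Each layer is then $A$-Lipschitz in the maximum norm, and multiplies one plus the maximum norm of the state by at most $A$. Changing the layers one at a time shows that a perturbation of all parameters by at most $\xi$ changes the output on $[-B_0,B_0]^D$ by at most $2B_0(\Lambda+1)A^{\Lambda+1}\xi$.

Choose the nonzero positions and round their values. For $0<\eta<1$, this covers the class by at most
$$\exp\big(CS\Lambda\log(2DJ\kappa\Lambda/\eta)\big)\tag{6}$$
uniform balls of radius $\eta$. Take $\eta$ to be one third of the separation in Theorem 2. Then no ball contains solutions of two different tasks. ∎

## B Proof of Theorem 3

Only the case $\alpha=2$ is needed. Let $d_{\mathcal M}$ be the geodesic distance. We use three standard consequences of the reach bound (Niyogi et al., 2008, Lemma 5.3 and Propositions 6.1 and 6.3; the upper volume bound follows from the Gauss equation and Bishop's comparison theorem).

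- The second fundamental form has norm at most $1/\tau$. In particular, a parallel unit vector field along a unit-speed curve turns at rate at most $1/\tau$.
- If $|x-y|\le\tau/2$, then $d_{\mathcal M}(x,y)\le2|x-y|$.
- A geodesic ball of radius $\rho\le\tau/4$ has volume between $c\rho^d$ and $C\rho^d$.

It follows that $\|f\|_{\rm Lip}\le C$, and that for every tangent vector $v$ at $x$,
$$|\exp_xv-x-v|\le\frac{|v|^2}{2\tau},\qquad|f(\exp_xv)-f(x)-\langle\nabla f(x),v\rangle|\le\frac{|v|^2}2.\tag{7}$$

We may assume that $\|f\|_{\rm Lip}\ge\varepsilon/(2B\sqrt D)$, since otherwise a constant function is a solution. Put $q=(1+\delta)\|f\|_{\rm Lip}$.

**Step 1: Scales and subspaces.** Let $\varepsilon_1=c_0\varepsilon/\log(1/\varepsilon)$ and $\ell_0=\min(1,\tau)/16$. Let $r$ be the largest number of the form $2^{-n}\ell_0$, $n\ge1$, such that
$$r\le c_1\max(\varepsilon_1^{1/3},\delta^{1/2}).$$
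The small constants $c_1$ and $c_0$ are fixed below, in that order. Put $h=\min(\sqrt{\varepsilon_1},r/2)$, so that $h\asymp\sqrt{\varepsilon_1}$. For each $\rho$, fix a maximal $\rho$-separated set $\mathcal N_\rho$ in $(\mathcal M,d_{\mathcal M})$.

For each scale $\ell\in\{r,2r,\dots,\ell_0\}$ we define *regions*. If $\ell<\ell_0$, they are the geodesic balls of radius $2\ell$ about the points of $\mathcal N_\ell$. If $\ell=\ell_0$, the only region is $\mathcal M$. There are at most $C\ell^{-d}$ regions of scale $\ell$.

Fix a region $U$ of scale $\ell$, and put $I=\log_2(\ell/r)$. For $0\le i\le I$, let $E_i$ be the linear span of all $x$ and $T_x\mathcal M$, where $x\in\mathcal N_{2^{-k}\ell}$, $k\le i$, and $d_{\mathcal M}(x,U)\le\ell$. The volume bounds and (7) give
$$\dim E_i\le C2^{id},\qquad{\rm dist}(y,E_i)\le C4^{-i}\ell^2\quad\text{for }y\in U.\tag{8}$$
Let $P_i$ be the orthogonal projection onto $E_i\ominus E_{i-1}$, where $E_{-1}=\{0\}$.

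**Step 2: A surrogate for the distance.** Write $\mathcal N_h=\{x_j\}$, and let $T_j$ be an orthonormal tangent frame at $x_j$. For $t\in\mathbb R^d$ with $|t|\le1$, put
$$x_j(t)=x_j+hT_jt,\qquad f_j(t)=f(x_j)+h\langle\nabla f(x_j),T_jt\rangle.$$

Fix $j$ and a scale $\ell$. If $\ell<\ell_0$, choose a region $U$ whose center is within $\ell$ of $x_j$. If $\ell=\ell_0$, take $U=\mathcal M$.

For $0\le i\le I$, choose $x'_i\in\mathcal N_{2^ih}$ within $2^ih$ of $x_j$. Since $2^ih\le\ell$, this point lies in $U$. Let $\hat x_i(t)$ be the orthogonal projection of $x_j(t)$ onto the affine tangent plane at $x'_i$. By (7),
$$|\hat x_i(t)-x_j(t)|\le\beta_i:=3\cdot4^ih^2/\tau.\tag{9}$$
Define
$$\Delta_{j,\ell}(z,t)=\Big(\sum_{i=0}^I\big(|P_i(z-\hat x_i(t))|-\beta_i\big)_+^2\Big)^{1/2},$$
$$\phi_{j,\ell}(z)=\min_{|t|\le1}\big\{f_j(t)+q\,\Delta_{j,\ell}(z,t)\big\},\qquad G(z)=\min_j\max_\ell\phi_{j,\ell}(z).$$
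The projections $P_i$ are mutually orthogonal, so $\Delta_{j,\ell}$ is 1-Lipschitz in $z$. Hence $G$ is $q$-Lipschitz on $\mathbb R^D$.

**Step 3: Error estimation.** Let $y\in\mathcal M$.

*Upper estimate.* By (9), $\Delta_{j,\ell}(z,t)\le|z-x_j(t)|$ for all $z$. Choose $j$ and $t$ with $y=\exp_{x_j}(hT_jt)$. Then (7) gives $\phi_{j,\ell}(y)\le f(y)+Ch^2$ for every $\ell$. Thus $G(y)\le f(y)+C\varepsilon_1$.

*Lower estimate.* Now let $j$ be arbitrary. Let $\ell$ be the smallest scale with $d_{\mathcal M}(y,x_j)\le\ell$, or $\ell=\ell_0$ if there is none. Fix $|t|\le1$, and put $x=\exp_{x_j}(hT_jt)$. Both $x$ and $y$ lie in $U$.

Write $v=y-x$ and $v_i=|P_iv|$, and let $v_\perp$ be the component of $v$ orthogonal to $E_I$. Suppose that $v\ne0$. By (7) and (9), the $i$th term in $\Delta_{j,\ell}(y,t)$, before squaring, is at least $v_i-3\beta_i$. Apply the Cauchy–Schwarz inequality with the vector $(v_i/|v|)_i$, whose norm is at most one. We obtain
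$$\Delta_{j,\ell}(y,t)\ \ge\ |v|-\frac{|v_\perp|^2}{|v|}-3\sum_{i=0}^I\beta_i\frac{v_i}{|v|}.\tag{10}$$

We claim that
$$\frac{v_i}{|v|}\le C4^{-i},\qquad\frac{|v_\perp|^2}{|v|}\le C\min(r^3,r^2|v|).\tag{11}$$

Suppose that $\ell>r$. Then $d_{\mathcal M}(x,y)\ge\ell/2-h\ge\ell/4$, so $|v|\ge\ell/8$. By (8), $v_i\le C4^{-i}\ell^2$ for $i\ge1$, and $|v_\perp|\le Cr^2$. Since $r\le\ell\le1$, (11) follows.

Suppose that $\ell=r$. Then $I=0$ and $|v|\le2r$. A shortest geodesic from $x$ to $y$ has length at most $2|v|$ and stays within $4r$ of the center of $U$. The tangent space at that center lies in $E_0$, so the velocity of the geodesic stays within $4r/\tau$ of $E_0$. Hence $|v_\perp|\le Cr|v|$, and (11) follows again.

If $c_1$ is small, the second bound in (11) is at most $\varepsilon_1+\delta|v|/2$. The sum in (10) is at most $C(I+1)h^2$. Therefore
$$\Delta_{j,\ell}(y,t)\ge(1-\delta/2)|v|-C\varepsilon_1\log(1/\varepsilon_1).$$
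This also holds when $v=0$. Since $(1+\delta)(1-\delta/2)\ge1$, (7) gives
$$f_j(t)+q\,\Delta_{j,\ell}(y,t)\ge f(x)+\|f\|_{\rm Lip}|y-x|-C\varepsilon_1\log(1/\varepsilon_1)\ge f(y)-C\varepsilon_1\log(1/\varepsilon_1).$$
Here $t$ and $j$ were arbitrary, and $\ell$ did not depend on $t$. For small $c_0$ we conclude that
$$\sup_{\mathcal M}|G-f|\le\varepsilon/4.\tag{12}$$

**Step 4: Network implementation.** The *size* of a ReLU network is its number of nonzero parameters. We use two lemmas, proved in Appendix C.

**Lemma 2.** *For $0<\eta<1/2$, there is a 1-Lipschitz ReLU network on $\mathbb R^n$ with values between $(1-\eta)|z|$ and $|z|$. It has size $O(n\log(2n/\eta))$, depth $O(\log^2(2n/\eta))$ and bounded weights.*

**Lemma 3.** *Let $w=(w_0,\dots,w_I)\in\mathbb R^k$, with $w_i\in\mathbb R^{d+1}$. Let*
$$\Phi(w)=\min_{t\in\mathbb R^d,\,|t|\le1}\Big\{b+\langle g,t\rangle+q\Big(\sum_i\big(|w_i-A_it-b_i|-\beta_i\big)_+^2\Big)^{1/2}\Big\},$$
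*where $q\ge0$ and all coefficients are bounded by $R\ge1$. For $0<\eta<1/2$, there is a ReLU network that is $(q+\eta)$-Lipschitz on $\mathbb R^k$ and is within $\eta$ of $\Phi$ on $[-R,R]^k$. Its size is polynomial in $k$ and $\log(R/\eta)$, and its weights are polynomial in $k$ and $R/\eta$.*

Take $\eta=c\varepsilon^2/(B\sqrt D)$, with $c$ small. The network has four stages. Below, $\widetilde O$ hides powers of $\lambda=\log(D/\varepsilon)$.

*(a) Coordinates.* For each region, compute the coordinates of $z$ in an orthonormal basis of $E_I$ adapted to the $P_i$. By (8), a scale needs at most $C\ell^{-d}(\ell/r)^d=Cr^{-d}$ linear forms. The total size is $\widetilde O(Dr^{-d})$.

*(b) Shared statistics.* Fix a region $U$, a level $i$, and $x'\in\mathcal N_{2^ih}\cap U$. Let $O$ be a $D\times d$ matrix whose nonzero columns form an orthonormal basis of $P_iT_{x'}\mathcal M$. Put
$$w_i(z)=\Big(O^\top(z-x'),\ \big|(P_i-OO^\top)(z-x')\big|\Big)\in\mathbb R^{d+1}.$$
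From the coordinates in (a), the vector inside the norm is computed with $O(2^{id})$ weights. We replace the norm by the network of Lemma 2, with relative accuracy a fixed power of $\varepsilon/D$.

There are at most $C(\ell/2^ih)^d$ points $x'$ in $U$. Each pair $(\ell,i)$ therefore costs
$$\widetilde O\big(\ell^{-d}\cdot(\ell/2^ih)^d\cdot2^{id}\big)=\widetilde O(h^{-d}).$$
Each computed $w_i$ is a 1-Lipschitz function of $P_iz$. Thus, for any choice of one point $x'$ per level, the computed vector $(w_0,\dots,w_I)$ is a 1-Lipschitz function of $z$. We choose the accuracy so that this vector is within $\eta$ of its exact value on $\mathcal M$.

*(c) Discs.* Take $x'=x'_i$. Since $\hat x_i(t)-x'$ is tangent at $x'$, we have
$$|P_i(z-\hat x_i(t))|=\big|w_i(z)-\big(O^\top(\hat x_i(t)-x'),\,0\big)\big|.$$
The subtracted vector is affine in $t$. Hence $\phi_{j,\ell}(z)=\Phi(w(z))$ with $\Phi$ as in Lemma 3, where $k=O(\lambda)$ and $R=C\sqrt D$. Applying the lemma to all pairs $(j,\ell)$ costs $\widetilde O(h^{-d})$.

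*(d) Maximum and minimum.* Binary trees compute these exactly, with size $\widetilde O(h^{-d})$. They do not increase the Lipschitz constant.

Signed values are passed between stages as $s=s_+-(-s)_+$. Equalizing depths costs a polylogarithmic factor. We obtain a network $\widetilde G$ of polylogarithmic depth and size
$$\widetilde O(h^{-d}+Dr^{-d})=\widetilde O\big(\varepsilon^{-d/2}+D(\varepsilon^{2/3}+\delta)^{-d/2}\big).$$
It is $(q+\eta)$-Lipschitz on $\mathbb R^D$. By (12), its error on $\mathcal M$ is at most $\varepsilon/2$.

Put $F=q\widetilde G/(q+\eta)$. Then $F$ is $q$-Lipschitz. On $\mathcal M$ we have $|F-\widetilde G|\le2\eta/q\le\varepsilon/2$. So $F$ is an $(\varepsilon,\delta)$-solution.

It remains to write $F$ as a ConvResNet. Pad the input to three channels and use one block. A first filter of size $D$ computes the first layer of $F$ in row 1. Filters of size 1 compute the later layers in that row. The last layer writes $F_+$ and $(-F)_+$ into channels 2 and 3, and the output is their difference in row 1.

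With filter size 2, use two channels to shift the positive and negative parts of the input up by one row per layer, and accumulate the forms of stage (a) in row 1. This takes $O(D)$ layers and $\widetilde O(Dr^{-d})$ weights. ∎

**Proof of Corollary 2.** Theorem 3 gives both upper bounds. Corollary 1 gives the first lower bound and the term containing $D$ in the second.

For the remaining term, use the torus $\Gamma(\mathbb T)$ and the targets $c\ell^2\sum_j\pm\chi((y-y^j)/\ell)$, with $\ell=C\sqrt\varepsilon$. For suitable $c$ and $C$, these lie in the unit ball of $W^{2,\infty}$ and are pairwise $3\varepsilon$ apart. There are $\exp(c\varepsilon^{-d/2})$ of them. Apply (6) with $\eta=\varepsilon/3$. ∎

## C Proofs of Lemmas

### C.1 Proof of Lemma 1

For any smooth function $\rho$,
$$2\rho\,d\xi_id\xi_j=d(\rho\xi_i)\,d\xi_j+d(\rho\xi_j)\,d\xi_i-d\rho\,d(\xi_i\xi_j).$$
Apply this to the coefficients of $\Sigma$. In each product the first function is supported in $B_2$. We may therefore multiply the second by a cutoff that equals $1$ near $B_2$ and is supported in $B_3$. This gives
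$$\Sigma=4\sum_kda_k\,db_k,$$
a finite sum with $a_k,b_k$ smooth and supported in $B_3$. Extend these functions periodically.

For large $C_\Sigma$, the tensor $C_\Sigma e-\sum_k(d(a_k-b_k))^2$ is a Riemannian metric on $\mathbb R^d/14\mathbb Z^d$. By Nash (1956), every smooth compact Riemannian manifold has a smooth isometric embedding in a Euclidean space. Let $Y$ be such an embedding for this metric. The maps $((a_k-b_k)_k,Y)$ and $((a_k+b_k)_k,Y)$ induce $C_\Sigma e$ and $C_\Sigma e+\Sigma$, and they agree outside $B_3+14\mathbb Z^d$.

Finally, compose every coordinate with the local isometry $s\mapsto\mu(\cos(s/\mu),\sin(s/\mu))$. The induced metrics do not change, and for small $\mu$ both maps have norm at most $1/4$. ∎

### C.2 Proof of Lemma 2

This is the folding construction of Ben-Tal and Nemirovski (2001). In the plane, take the absolute values of both coordinates. Then, for $m=2,\dots,p$, rotate by $-\pi/2^m$ and take the absolute value of the second coordinate. Each operation is 1-Lipschitz and preserves the norm. The final angle lies in $[0,\pi/2^p]$, so the first coordinate lies between $\cos(\pi/2^p)|z|$ and $|z|$. Apply this map along a binary tree, with $p=O(\log(2n/\eta))$. ∎

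### C.3 Proof of Lemma 3

The expression in braces, which we denote by $\varphi(w,t)$, is jointly convex and $q$-Lipschitz in $w$. Hence $\Phi$ is convex and $q$-Lipschitz. Let $\mu$ be the largest power of two with $\mu\le\eta/R^2$. The Moreau envelope of $\Phi$ is
$$\Phi_\mu(w)=\min_{|t|\le1,\ |\zeta|\le1}\Big\{\varphi(w+\zeta,t)+\frac{|\zeta|^2}{2\mu}\Big\},$$
where the constraint on $\zeta$ is inactive because $q\mu<1$. The envelope is $q$-Lipschitz, has a $(1/\mu)$-Lipschitz gradient, and is within $q^2\mu/2\le\eta/2$ of $\Phi$.

*Evaluation on a grid.* Let $s\le1$ be a power of two, chosen below. Given an approximate evaluation oracle, a convex function can be minimized over a product of unit balls in time polynomial in the dimension and the number of bits of accuracy (Grötschel et al., 1988, Theorem 4.3.13). The formula for $\varphi$ supplies such an oracle once polynomially many bits of its coefficients are stored. Consequently, a Boolean circuit of size polynomial in $k$ and $\log(R/\eta s)$ evaluates $\Phi_\mu$ to accuracy $s^2$ at the grid points used next.

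Let $Q=[-R,R]^k$. As in Lu et al. (2021), we use shifts to avoid cell boundaries. For $m=0,\dots,k$, consider the grid
$$s\Big(\mathbb Z^k+\frac m{k+1}(1,\dots,1)\Big).$$
For a cell that meets $Q$, the computed values at its lowest corner and the $k$ adjacent corners define an affine function $A$. Taylor's formula gives
$$|\nabla A|\le q+3\sqrt k\,s/\mu,\qquad|A-\Phi_\mu|\le\xi:=5ks^2/\mu\quad\text{on the cell}.$$

Let $\rho_m(w)$ be the distance from $w$ to the walls of grid $m$. It is 1-Lipschitz, and on $Q$ it is computed exactly by compositions of tent maps followed by a minimum. Put $\nu=s/(2k+2)$. Each coordinate of $w$ is at distance less than $\nu$ from the walls of at most one grid. There are $k$ coordinates and $k+1$ grids, so $\rho_m(w)\ge\nu$ for some $m$.

There is a ReLU network $N_m$ of polynomial size that equals the affine function of the cell wherever $w\in Q$ and $\rho_m(w)\ge\nu/4$. Indeed, binary search with ramps of width $\nu/4$ gives the bits of the cell index exactly at such points. ReLU gates simulate the Boolean circuit. A bit $b$ and a real number $|y|\le1$ are multiplied exactly by
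$$by=(y+2b-1)_+-b,$$
which lets us evaluate $A$ from the bits of its coefficients and the position of $w$ in the cell. We clip $N_m$ to $[-Y,Y]$, where $Y=\sup_Q|\Phi_\mu|+3\xi$.

*Gluing.* Define
$$N(w)=\max_m\Big\{N_m(w)-\frac{6\xi}\nu\big(\nu-\rho_m(w)\big)_+-\frac{8Y}\nu\big(\nu/2-\rho_m(w)\big)_+\Big\}.$$
On $Q$, the terms behave as follows.

- A term with $\rho_m\ge\nu/4$ is at most $\Phi_\mu+\xi$.
- A term with $\rho_m\ge\nu$ is at least $\Phi_\mu-\xi$, and one such term exists.
- A term with $\nu/4\le\rho_m\le\nu/2$ is at most $\Phi_\mu-2\xi$.
- A term with $\rho_m\le\nu/4$ is at most $-Y<\Phi_\mu-\xi$.

Hence $|N-\Phi_\mu|\le\xi$ on $Q$. Moreover, near any point of $Q$ the maximum involves only terms with $\rho_m>\nu/2$. Each of these is locally an affine function $A$ minus a $(6\xi/\nu)$-Lipschitz function. Since $Q$ is convex, $N$ is Lipschitz on $Q$ with constant at most
$$q+3\sqrt k\,s/\mu+6\xi/\nu\le q+Ck^2s/\mu.$$

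Choose $s\asymp c\eta\mu/k^2$, with $c$ small. Then this constant is at most $q+\eta$, and $\xi\le\eta/2$. Finally, precompose $N$ with coordinatewise clipping onto $Q$, which is 1-Lipschitz. The size and weights have the stated polynomial bounds. ∎
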